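# Asymptotic efficiency of the Bayesian Minimum Expected Loss estimator: A direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramírez-Hassan and Correa-Giraldo (2018) showed that the Bayesian Minimum Expected Loss (MELO) estimator of a function of parameters is consistent, asymptotically normal and efficient. Their argument starts from a Bernstein–von Mises theorem with second moments and from the limit law of the maximum likelihood estimator. We give a proof that uses neither. It integrates one pointwise inequality against a normal density, and its only probabilistic tools are the central limit theorem and Slutsky's theorem. The proof covers the original statement in full. It also allows objective functions with singularities and weights that vanish, which the original assumptions exclude.

## 1 Introduction

Econometric questions often concern a ratio of parameters, such as an odds ratio or a structural coefficient. The MELO approach estimates such a quantity by minimizing the posterior expectation of a weighted quadratic loss. The weight stabilizes the estimate in small samples, and one wants to know that it costs nothing in large ones. This is the main theorem, Proposition 2.2, of Ramírez-Hassan and Correa-Giraldo (2018), henceforth RC.

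The usual route to such a result first approximates the whole posterior distribution, then strengthens the approximation to cover moments, and only then turns to the estimator. RC cite the first two steps and carry out the third through three long expansions. We work directly with the estimation error, which is a ratio of two integrals against the likelihood. One short lemma evaluates both integrals, and the theorem follows on dividing.

The MELO approach is due to Zellner (1978). The large sample theory of Bayes estimators was developed by Le Cam (1953), Bickel and Yahav (1969) and Ibragimov and Has'minskii (1973). The closest earlier proof is that of Lehmann and Casella (1998, Section 6.8), who treat the posterior mean of a scalar parameter under the likelihood conditions that RC adopt. Tierney and Kadane (1986) and Kass, Tierney and Kadane (1990) apply Laplace's method to the numerator and denominator of a posterior expectation, and obtain higher order expansions under stronger smoothness. Miller (2021) gives a concise dominated convergence proof of posterior normality under a cubic bound on the Taylor remainder, and Brunel (2026) proves posterior normality under log-concavity. These two results concern total variation, which does not by itself control means. Requadt, Li and Munk (2025) treat general losses, taking the Bernstein–von Mises theorem as given.

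Several of our ingredients come from this literature. The ratio of integrals and the exponential tail bound belong to Laplace's method. Centering at the normalized score is Le Cam's device (see van der Vaart, 1998, Chapter 10). Absorbing a loss weight into the prior is a textbook observation (Lehmann and Casella, 1998, Section 4.1). Our contribution is the shorter argument, in which a single inequality replaces the approximation of the posterior and of its moments.

Section 2 states the results and compares the proofs. Section 3 checks the weakened conditions in two examples from RC, and Section 4 concludes. The proofs are in the Appendix.

## 2 Theoretic framework

Let $Y_1,\dots,Y_N$ be iid with density $f(y|\theta_0)$, where $\theta_0\in\Theta\subset\mathbb R^L$. Write $\ell(\theta)=\sum_i\log f(Y_i|\theta)$ for the log likelihood and $\pi$ for the prior density. All probabilities are computed under $\theta_0$.

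The quantity of interest is a real function $g(\theta)$, and the loss from reporting $\hat\omega$ is $h(\theta)(g(\theta)-\hat\omega)^2$. The MELO estimator is

$$
\hat\omega^*=\frac{E[g(\theta)h(\theta)\mid \mathbf y]}{E[h(\theta)\mid \mathbf y]}
=\frac{\int_\Theta g(\theta)w(\theta)e^{\ell(\theta)}\,d\theta}{\int_\Theta w(\theta)e^{\ell(\theta)}\,d\theta},
\qquad w=h\pi . \tag{1}
$$

RC allow a vector $(g_1,\dots,g_K)$ with a diagonal matrix of weights $h_k$. Each coordinate of their estimator has the form (1), so we omit the index $k$.

### 2.1 Assumptions

The following are RC's assumptions, under their labels.

**A. Likelihood.** The set $\Theta$ is open. The densities have a common support and are twice continuously differentiable in $\theta$. The score has mean zero, and its covariance matrix $I(\theta)$ is finite and equals minus the expected Hessian of $\log f$. Near $\theta_0$ that Hessian is dominated by an integrable function. The matrix $I=I(\theta_0)$ is invertible, as RC's statement presupposes, and hence positive definite.

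**B. Taylor series expansion.** Write

$$
\ell(\theta)=\ell(\theta_0)+(\theta-\theta_0)^T\nabla\ell(\theta_0)-\tfrac12(\theta-\theta_0)^T[NI+R_N(\theta)](\theta-\theta_0). \tag{2}
$$

For each $\epsilon>0$ there is a $\delta>0$ such that, with probability tending to one, $|R_N(\theta)_{ij}|<\epsilon N$ for all $i,j$ and all $\|\theta-\theta_0\|\le\delta$. (RC misprint the sign of the quadratic term; see Appendix 5.4.)

**C. Log likelihood bounded contribution.** For each $\delta>0$ there is an $\epsilon>0$ such that, with probability tending to one, $\ell(\theta)-\ell(\theta_0)\le-\epsilon N$ for all $\theta\in\Theta$ with $\|\theta-\theta_0\|\ge\delta$.

**D. Prior density.** The prior $\pi$ is a continuous, positive probability density with a finite second moment.

**E. Objective function.** The function $g$ is continuously differentiable, with $g(\theta_0)\ne0$ and $\nabla g(\theta_0)\neq0$. Moreover, $g(\theta)=g(\theta_0)+(\theta-\theta_0)^T[\nabla g(\theta_0)+W(\theta)]$ with $W$ bounded on $\Theta$.

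**F. Weighting function.** The function $h$ is positive and satisfies the conditions placed on $g$ in **E**.

We use **D**, **E** and **F** only through the following condition.

> $(\ast)$ The functions $w\ge 0$ and $gw$ are integrable on $\Theta$. At $\theta_0$, the function $w$ is continuous and positive, and $g$ is differentiable.

To see that they imply $(\ast)$, note that $g$ and $h$ grow at most linearly by **E** and **F**. Hence $(1+|g|)w$ is at most a constant times $(1+\|\theta\|^2)\pi$, which is integrable by **D**. The conditions at $\theta_0$ are immediate.

### 2.2 Results

Let $\phi$ be the density of $\mathcal N(0,I^{-1})$. By **A** and the central limit theorem,

$$
\Delta_N:=N^{-1/2}I^{-1}\nabla\ell(\theta_0)\xrightarrow{d}\mathcal N(0,I^{-1}).
$$

For a function $\psi$ on $\Theta$, set

$$
S_N(\psi)=N^{L/2}\phi(\Delta_N)\int_\Theta\psi(\theta)\,e^{\ell(\theta)-\ell(\theta_0)}\,d\theta .
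$$

The factor in front does not depend on $\psi$, so $\hat\omega^*=S_N(gw)/S_N(w)$.

**Lemma 2.1.** *Suppose that **A** to **C** hold and that $\psi$ is integrable on $\Theta$.*

*(a) If $\psi$ is continuous at $\theta_0$, then $S_N(\psi)=\psi(\theta_0)+o_p(1)$.*

*(b) If $\psi(\theta_0)=0$ and $\psi$ is differentiable at $\theta_0$, then $\sqrt N\,S_N(\psi)=\nabla\psi(\theta_0)^T\Delta_N+o_p(1)$.*

The proof is in Appendix 5.1.

**Proposition 2.2.** *Suppose that **A** to **F** hold or, more generally, that **A** to **C** and $(\ast)$ hold. Then*

$$
\sqrt N\,(\hat\omega^*-g(\theta_0))=\nabla g(\theta_0)^T\Delta_N+o_p(1)
\ \xrightarrow{d}\ \mathcal N\big(0,\ \nabla g(\theta_0)^TI^{-1}\nabla g(\theta_0)\big). \tag{3}
$$

*In particular, $\hat\omega^*$ is consistent and asymptotically efficient.*

The proof is in Appendix 5.2.

This contains RC's Proposition 2.2, whose printed variance omits the second $\nabla$. In the vector case the same $\Delta_N$ serves for every coordinate, so (3) also gives joint asymptotic normality.

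The shortest earlier route known to us is to absorb $h$ into the prior and follow Lehmann and Casella (1998, Chapter 6, Theorems 8.2 and 8.3). That route proves $L^1$ convergence of the unnormalized posterior over three regions: a ball of radius $M/\sqrt N$, the exterior of a fixed ball, and the shell between them. It then normalizes, extends the convergence to first moments, and deduces the limit of the posterior mean. For MELO one must also control the remainder from linearizing $g$.

Our proof has one fixed ball and no intermediate theorem about the posterior. Inequality (6) below bounds at once the error in the likelihood, the error in the prior and weight, the nonlinearity of $g$, and the discarded normal tail. Since the bound is a small constant times a fixed function, no limit has to be passed under an integral sign. Consistency needs no separate argument.

RC also compare MELO with the plug-in estimator, and remark on improper priors. Both points follow from the same estimates, and neither is needed for Proposition 2.2.

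**Corollary 2.3.** *Suppose that **A** to **C** hold.*

*(a) Under $(\ast)$, if $\hat\theta$ maximizes $\ell$ over $\Theta$ with probability tending to one, then $\sqrt N(\hat\omega^*-g(\hat\theta))\xrightarrow{p}0$.*

*(b) Conclusion (3) remains true if the integrability requirement in $(\ast)$ is replaced by the following: for some fixed $n_0$, almost surely,*

$$
\int_\Theta(1+|g(\theta)|)\,w(\theta)\prod_{i\le n_0}f(Y_i|\theta)\,d\theta<\infty .
$$

The proof is in Appendix 5.3.

## 3 Applications

For a ratio $g=l/m$, RC recommend the weight $h=m^2$. Assumption **E** fails if $g$ has a pole in $\Theta$, and **F** fails if $m$ has a zero there. Condition $(\ast)$ allows both, because $gh=lm$ however $g$ is defined on the zeros of $m$. For a prior that is continuous and positive at $\theta_0$, it is enough that $l$ and $m$ be differentiable at $\theta_0$, that $m(\theta_0)\ne0$, and that

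$$
\int_\Theta(m^2+|lm|)\,\pi\,d\theta<\infty .
$$

The examples below verify $(\ast)$. Assumptions **A** to **C** remain conditions on the sampling model.

### 3.1 Optimal input

Here $g=(c-\beta_1)/(2\beta_2)$, where $c$ is a known price ratio, and $h=4\beta_2^2$. Both $h$ and $gh=2\beta_2(c-\beta_1)$ are quadratic. Thus $(\ast)$ holds under **D** whenever the true $\beta_2$ is nonzero.

### 3.2 Odds ratio problem

Here $g=q/(1-q)$ and $h=(1-q)^2$, where $q=\Phi(x^T\beta)$ is the probit probability. For $x\neq0$ the function $g$ grows faster than linearly in $\beta$, which violates **E**. However, $h$ and $gh=q(1-q)$ are bounded. Thus $(\ast)$ holds for every proper prior that is continuous and positive at the true value.

## 4 Concluding remarks

The efficiency of MELO comes down to the fact that the normal average of a constant or linear function is its value at the mean. Once $g(\theta_0)$ is subtracted, the weight and the prior enter to first order only through the number $w(\theta_0)$, which cancels. This is why the weight need not be differentiated. The result is a first order statement at a fixed $\theta_0$, and it does not address the small sample gains that RC find by simulation.

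## 5 Appendix

Sections 5.1 and 5.2 form the complete proof of the main theorem. From here on $\|t\|$ denotes the norm $(t^TIt)^{1/2}$. All norms on $\mathbb R^L$ are equivalent, so **B** and **C** hold for this norm as well.

### 5.1 Proof of Lemma 2.1

Put $\theta_t=\theta_0+t/\sqrt N$ and $r_N(t)=-t^TR_N(\theta_t)\,t/(2N)$. Expansion (2) reads $\ell(\theta_t)-\ell(\theta_0)=t^TI\Delta_N-\|t\|^2/2+r_N(t)$. Since $\phi(t)=\phi(0)e^{-\|t\|^2/2}$, completing the square gives

$$
\phi(\Delta_N)\,e^{\ell(\theta_t)-\ell(\theta_0)}=\phi(t-\Delta_N)\,e^{r_N(t)}. \tag{4}
$$

In case (a) let $j=0$ and $p(t)=\psi(\theta_0)$. In case (b) let $j=1$ and $p(t)=\nabla\psi(\theta_0)^Tt$. In both cases we must show that $N^{j/2}S_N(\psi)-p(\Delta_N)\xrightarrow{p}0$.

Fix $\eta\in(0,1/4]$. By the hypothesis on $\psi$ and by **B**, there is a ball $\{\|\theta-\theta_0\|<\delta\}\subset\Theta$ such that, with probability tending to one,

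$$
|N^{j/2}\psi(\theta_t)-p(t)|\le\eta\|t\|^j
\quad\text{and}\quad
|r_N(t)|\le\eta\|t\|^2
\qquad\text{for all }\|t\|<\delta\sqrt N. \tag{5}
$$

Set $p_N(t)=N^{j/2}\psi(\theta_t)e^{r_N(t)}$ for $\|t\|<\delta\sqrt N$, and $p_N(t)=0$ otherwise. When (5) holds and $N\ge1/(\eta\delta^2)$, we have for **every** $t\in\mathbb R^L$

$$
|p_N(t)-p(t)|\le\eta H(t),
\qquad H(t):=\big(\|t\|^j+\|t\|^2|p(t)|\big)\,e^{\|t\|^2/4}. \tag{6}
$$

For $\|t\|<\delta\sqrt N$, this follows from (5), the bound $|e^r-1|\le|r|e^{|r|}$, and the identity

$$
p_N(t)-p(t)=\big(N^{j/2}\psi(\theta_t)-p(t)\big)e^{r_N(t)}+p(t)\big(e^{r_N(t)}-1\big).
$$

For the other $t$, the left side of (6) is $|p(t)|$, and $\eta\|t\|^2\ge1$.

By (4) and the substitution $\theta=\theta_t$, the ball contributes $\int p_N(t)\phi(t-\Delta_N)\,dt$ to $N^{j/2}S_N(\psi)$. Because $p$ is constant or linear, $\int p(t)\phi(t-\Delta_N)\,dt=p(\Delta_N)$. Outside the ball, **C** bounds the likelihood ratio by $e^{-\epsilon N}$ for some $\epsilon>0$. Hence, with probability tending to one, $S_N(\psi)$ converges absolutely and

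$$
\big|N^{j/2}S_N(\psi)-p(\Delta_N)\big|
\le\eta\int H(t)\,\phi(t-\Delta_N)\,dt
+N^{(L+j)/2}e^{-\epsilon N}\phi(0)\int_\Theta|\psi|\,d\theta . \tag{7}
$$

The last term tends to zero. The function $z\mapsto\int H(t)\phi(t-z)\,dt$ is bounded on bounded sets, since $\phi(t-z)\le\phi(0)e^{\|z\|\|t\|-\|t\|^2/2}$. As $\Delta_N=O_p(1)$, the integral multiplying $\eta$ is $O_p(1)$. It does not depend on $\eta$, and $\eta$ can be taken arbitrarily small. So the left side of (7) tends to zero in probability. $\square$

### 5.2 Proof of Proposition 2.2

Let $\psi=(g-g(\theta_0))\,w$. By $(\ast)$ this function is integrable, and as $x\to0$,

$$
\psi(\theta_0+x)=\big(\nabla g(\theta_0)^Tx+o(\|x\|)\big)\big(w(\theta_0)+o(1)\big).
$$

Thus $\psi$ vanishes at $\theta_0$ and is differentiable there, with gradient $w(\theta_0)\nabla g(\theta_0)$. Applying Lemma 2.1(b) to $\psi$ and Lemma 2.1(a) to $w$ gives

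$$
\sqrt N\,(\hat\omega^*-g(\theta_0))
=\frac{\sqrt N\,S_N(\psi)}{S_N(w)}
=\frac{w(\theta_0)\,\nabla g(\theta_0)^T\Delta_N+o_p(1)}{w(\theta_0)+o_p(1)} .
$$

Since $w(\theta_0)>0$, the ratio is well defined with probability tending to one, and Slutsky's theorem gives (3). Consistency follows, and the variance in (3) is the information bound for estimating $g(\theta_0)$. $\square$

### 5.3 Proof of Corollary 2.3

(a) Let $\hat t=\sqrt N(\hat\theta-\theta_0)$ and $d=\|\hat t-\Delta_N\|$. Fix $\eta\in(0,1/8]$, and take $\delta$ for which the second bound in (5) holds. With probability tending to one, $\|\hat t\|<\delta\sqrt N$ by **C**, and also $\|\Delta_N\|<\delta\sqrt N$. The inequality $\ell(\theta_{\hat t})\ge\ell(\theta_{\Delta_N})$ and (4) then give

$$
d^2/2\le r_N(\hat t)-r_N(\Delta_N)\le\eta\big(\|\hat t\|^2+\|\Delta_N\|^2\big)\le\eta\big(2d^2+3\|\Delta_N\|^2\big).
$$

Hence $d^2\le12\eta\|\Delta_N\|^2$. As $\eta$ is arbitrary, $\hat t=\Delta_N+o_p(1)$. Differentiability of $g$ yields $\sqrt N(g(\hat\theta)-g(\theta_0))=\nabla g(\theta_0)^T\Delta_N+o_p(1)$, and subtracting this from (3) proves the claim.

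(b) Integrability of $\psi$ was used only for the last term of (7). Apply **C** instead to the sample $Y_{n_0+1},\dots,Y_N$. That term is replaced by

$$
N^{(L+j)/2}e^{-\epsilon(N-n_0)}\phi(0)\int_\Theta|\psi(\theta)|\prod_{i\le n_0}\frac{f(Y_i|\theta)}{f(Y_i|\theta_0)}\,d\theta .
$$

For both $\psi=w$ and $\psi=(g-g(\theta_0))w$, the integral is almost surely finite and does not depend on $N$. So the term still tends to zero, and the rest of the proof is unchanged. $\square$

### 5.4 The sign in Assumption B

RC print (2) with a plus sign before the quadratic term, although the expected Hessian is $-NI$. Correcting the sign adds no hypothesis, because the corrected **B** follows from **A** by a standard argument.

By Taylor's formula with integral remainder, $-R_N(\theta)/N$ can be taken to be a weighted average of $N^{-1}\nabla^2\ell+I$ over the segment from $\theta_0$ to $\theta$. Fix any matrix norm, and let

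$$
D_\delta(y)=\sup_{\|\theta-\theta_0\|\le\delta}\big\|\nabla^2\log f(y|\theta)-\nabla^2\log f(y|\theta_0)\big\| .
$$

For small $\delta$ and $\|\theta-\theta_0\|\le\delta$,

$$
\|R_N(\theta)\|/N\le\|N^{-1}\nabla^2\ell(\theta_0)+I\|+N^{-1}\sum_i D_\delta(Y_i).
$$

The right side converges to $ED_\delta(Y_1)$ by the law of large numbers. This limit tends to zero with $\delta$, by the continuity and domination in **A**.
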